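# A short primal proof of the Hinze–Schiela error estimate for discretized barrier problems in state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Hinze and Schiela bounded the discretization error of barrier regularizations of a state constrained elliptic control problem in terms of maximum norm errors for the state equation. We prove their theorem without multipliers, adjoint states or optimality conditions. An exact penalty inequality is applied at the midpoint of the continuous and the discrete solution, and the parallelogram law gives the estimate. We assume a Slater condition and uniform convergence of the Galerkin states for each fixed control. The constants are independent of the mesh size, once it is small, and uniform for barrier parameters in any bounded interval. An example shows that they cannot be uniform on an unbounded one. A shifted midpoint gives the companion estimate for positive quadrature rules of bounded total weight, provided the discrete state is feasible.

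**Keywords** State constraints · Barrier method · Galerkin approximation · Exact penalty · Error estimates

## 1 Introduction and basic results

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, a Hilbert space $U$, and data $\alpha>0$, $y_0\in L_2(\Omega)$, $\overline y\in C(\overline\Omega)$. The underlying control problem is

$$
\min_{w\in U}\ Q(w,Sw)\quad\text{subject to } Sw\le\overline y,
\qquad Q(w,z):=\frac12\|z-y_0\|_{L_2}^2+\frac\alpha2\|w\|_U^2. \tag{1.1}
$$

To define $S$, take a closed subspace $V$ of $H^1(\Omega)$ containing $H_0^1(\Omega)$, a bounded linear operator $B:U\to V'$, and a bounded bilinear form $a$ on $V$ with $a(v,v)\ge c_1\|v\|_{H^1}^2$ for some $c_1>0$. Take also finite dimensional spaces $V_h\subset V\cap C(\overline\Omega)$, indexed by a mesh size $h$ tending to zero. The state $Sw\in V$ and the Galerkin state $S_hw\in V_h$ solve

$$
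a(Sw,v)=\langle Bw,v\rangle\quad\forall v\in V,\qquad
a(S_hw,v_h)=\langle Bw,v_h\rangle\quad\forall v_h\in V_h .
$$

The following two assumptions are in force throughout.

**Assumption 1.1** Some $\hat u\in U$ and $\tau>0$ satisfy $S\hat u\le\overline y-\tau$.

**Assumption 1.2** For every $w\in U$ we have $\|Sw-S_hw\|_\infty\to0$ as $h\to0$.

They provide $h_0>0$ and $N$ such that, for $h\le h_0$ and $w\in U$,

$$
\|S_h\hat u-S\hat u\|_\infty\le\frac\tau3,\qquad
\|S_hw\|_{H^1}\le N\|w\|_U,\qquad
\|S_hw\|_\infty\le N\|w\|_U. \tag{1.2}
$$

The first bound is immediate, and the second follows by testing with $v_h=S_hw$. Since $V_h$ is finite dimensional, each $S_h:U\to C(\overline\Omega)$ is therefore bounded. If the third bound failed for all $h_0$ and $N$, the norms of these operators would tend to infinity along some sequence $h_n\to0$. Assumption 1.2 and the uniform boundedness principle exclude this. Letting $h\to0$, we see that $S$ also maps $U$ into $C(\overline\Omega)$ with norm at most $N$.

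**Definition 1.3** Fix an order $k\ge1$. For $\mu>0$ put $l_\mu(s):=+\infty$ if $s\le0$, and for $s>0$ put

$$
l_\mu(s):=\begin{cases}-\mu\ln s,&k=1,\\[2pt] \dfrac{\mu^k}{(k-1)s^{k-1}},&k>1.\end{cases}
$$

For $(w,z)\in U\times C(\overline\Omega)$ let

$$
b(z):=\int_\Omega l_\mu(\overline y-z)\,dx,\qquad \Phi(w,z):=Q(w,z)+b(z).
$$

The barrier problem and its variational discretization in the sense of [6] are

$$
\min_{w\in U}\Phi(w,Sw)\qquad\text{and}\qquad\min_{w\in U}\Phi(w,S_hw). \tag{1.3}
$$

We write $u^\mu$ and $u_h^\mu$ for their solutions, and set $y^\mu:=Su^\mu$, $y_h^\mu:=S_hu_h^\mu$. The main theorem of Hinze and Schiela [7, Theorem 3.3] consists of the estimate

$$
\|u^\mu-u_h^\mu\|_U+\|y^\mu-y_h^\mu\|_{L_2}
\le C\sqrt{\|(S-S_h)u^\mu\|_\infty+\|(S-S_h)u_h^\mu\|_\infty} \tag{1.4}
$$

and of the resulting bounds for the state in $H^1$ and $L_\infty$, with $C$ independent of $\mu$ and of small $h$. No range for $\mu$ is specified there, the limit of interest being $\mu\to0$. We take $0<\mu\le\mu_0$, where $\mu_0$ is arbitrary. Example 3.3 shows that some upper bound on $\mu$ is necessary.

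Our purpose is to give a short proof of this theorem. The two problems in (1.3) minimize the same convex function $\Phi$ over two subspaces, the graphs of $S$ and $S_h$. The midpoint of the two solutions misses these graphs by exactly half of the two errors under the root in (1.4). The Slater point shows that leaving either graph lowers $\Phi$ below its minimum on that graph by at most a constant times the residual. On the other hand, passing to the midpoint lowers the mean value of $\Phi$ by a multiple of the squared distance between the solutions. Comparing the two amounts gives (1.4).

Section 2 contains the penalty inequality. Section 3 proves the theorem and then its version with quadrature, [7, Theorem 3.6]. Section 4 draws the consequence for the coupling of $\mu$ and $h$.

We close the introduction with earlier work. The only proof of (1.4) known to us is that of [7], which follows the multiplier approach used by Deckelnick and Hinze [2] for the unregularized problem. It derives optimality systems with measure valued multipliers by subdifferential calculus. It then bounds the continuous multipliers by a result of Schiela [10], bounds the discrete ones separately, and compares the two systems through an auxiliary adjoint state and Galerkin orthogonality. None of these steps is needed here. Neither is the $W^{1,q}$ regularity required in [7, Assumption 1.1], so our hypotheses are weaker than those of [7].

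The tools we use are classical. Exact penalties go back to Eremin and Zangwill; see Burke [1] for their equivalence with calmness of the optimal value. Lemma 2.1 is a convex instance, and its proof is the usual argument for the continuity of a convex function bounded above on a ball [3, Chap. I]. The midpoint argument is familiar from the projection theorem in Hilbert space. Comparing two control problems through nearby admissible points goes back to Falk [4]. The closest precedents for our approach are Meyer's Slater point argument for unregularized state constraints [8] and the adjoint-free analysis of gradient constraints by Ortner and Wollner [9]. Our contribution is to penalize the residual of the state equation and to test both problems at one common point. In the proof of (1.4) the barrier terms then drop out by convexity, however close the states are to $\overline y$.

## 2 The regularized problem

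From now on $0<\mu\le\mu_0$ and $h\le h_0$. The function $l_\mu$ is convex, nonincreasing and lower semicontinuous, and it satisfies $l_\mu(s)\ge-\mu s$. In particular $b$ and $\Phi$ are convex with values in $\mathbb R\cup\{+\infty\}$.

We need one lower and one upper bound for $\Phi$. Completing the square gives, pointwise,

$$
\tfrac12(z-y_0)^2-\mu(\overline y-z)\ge-\tfrac12\mu^2-\mu|\overline y-y_0|.
$$

Hence, for all $(w,z)$,

$$
\Phi(w,z)\ge\frac\alpha2\|w\|_U^2-M_0,\qquad
M_0:=\frac12\mu_0^2|\Omega|+\mu_0\|\overline y-y_0\|_{L_1}. \tag{2.1}
$$

Now let $T\in\{S,S_h\}$ and $e\in C(\overline\Omega)$ with $\|e\|_\infty\le\tau/3$. By (1.2), the function $T\hat u+e$ differs from $S\hat u$ by at most $2\tau/3$, so it is at most $\overline y-\tau/3$. Thus

$$
\Phi(\hat u,T\hat u+e)\le M_1:=\frac\alpha2\|\hat u\|_U^2
+\frac12\big(\|S\hat u-y_0\|_{L_2}+\tau|\Omega|^{1/2}\big)^2
+|\Omega|\,|l_{\mu_0}(\tau/3)|. \tag{2.2}
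$$

The functional $w\mapsto\Phi(w,Tw)$ is therefore coercive and finite at $\hat u$. It is strictly convex, and lower semicontinuous by Fatou's lemma. So each problem in (1.3) has exactly one solution, and (2.1), (2.2) bound these solutions in $U$ independently of $\mu$ and $h$.

**Lemma 2.1** *Let $\Psi:U\times C(\overline\Omega)\to\mathbb R\cup\{+\infty\}$ be convex, let $T:U\to C(\overline\Omega)$ be linear, and let $m:=\inf_{w}\Psi(w,Tw)$ be finite. Suppose that $r>0$ and that $\Psi(\hat u,T\hat u+e)\le m+K$ whenever $\|e\|_\infty\le r$. Then*

$$
m\le\Psi(w,z)+\frac Kr\,\|Tw-z\|_\infty\qquad\text{for all }(w,z)\in U\times C(\overline\Omega).
$$

*Proof* We may assume that $t:=\|Tw-z\|_\infty/r$ is positive. Then $e:=(Tw-z)/t$ has norm $r$, and

$$
\frac1{1+t}\,(w,z)+\frac t{1+t}\,(\hat u,T\hat u+e)=(v,Tv)\qquad\text{with } v:=\frac{w+t\hat u}{1+t}.
$$

Convexity gives $(1+t)m\le\Psi(w,z)+t(m+K)$, that is, $m\le\Psi(w,z)+tK$. □

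By (2.1) and (2.2), the lemma applies to $\Psi=\Phi$, both for $T=S$ and for $T=S_h$, with $r=\tau/3$ and $K=M_0+M_1$. The resulting penalty constant

$$
L:=3(M_0+M_1)/\tau
$$

depends on neither $\mu$ nor $h$.

## 3 Error analysis for the barrier problem

We use the notation of [7] for the two auxiliary states, and abbreviate the sum of the two Galerkin errors:

$$
y^h:=S_hu^\mu,\qquad \tilde y:=Su_h^\mu,\qquad
\delta:=\|y^\mu-y^h\|_\infty+\|\tilde y-y_h^\mu\|_\infty .
$$

### 3.1 Exact quadrature

**Theorem 3.1** *Under Assumptions 1.1 and 1.2, let $h_0$ be as in (1.2) and let $\mu_0>0$. There is a constant $C$ such that, for all $0<\mu\le\mu_0$ and $h\le h_0$, the solutions of (1.3) satisfy*

$$
\|u^\mu-u_h^\mu\|_U+\|y^\mu-y_h^\mu\|_{L_2}\le C\sqrt{\|y^\mu-y^h\|_\infty+\|\tilde y-y_h^\mu\|_\infty}, \tag{3.1}
$$

$$
\|y^\mu-y_h^\mu\|_{H^1}\le C\|u^\mu-u_h^\mu\|_U+\|y^\mu-y^h\|_{H^1}, \tag{3.2}
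$$

$$
\|y^\mu-y_h^\mu\|_\infty\le C\|u^\mu-u_h^\mu\|_U+\|y^\mu-y^h\|_\infty. \tag{3.3}
$$

*Proof* Put $w:=\frac12(u^\mu+u_h^\mu)$ and $z:=\frac12(y^\mu+y_h^\mu)$. By linearity,

$$
Sw-z=\tfrac12(\tilde y-y_h^\mu),\qquad S_hw-z=\tfrac12(y^h-y^\mu). \tag{3.4}
$$

Apply Lemma 2.1 at $(w,z)$, once with $T=S$ and once with $T=S_h$, and add:

$$
\Phi(u^\mu,y^\mu)+\Phi(u_h^\mu,y_h^\mu)-2\Phi(w,z)\le\tfrac12L\delta .
$$

On the left, the barrier terms $b(y^\mu)+b(y_h^\mu)-2b(z)$ are finite and have a nonnegative sum, by convexity. The parallelogram law evaluates the remaining terms:

$$
Q(u^\mu,y^\mu)+Q(u_h^\mu,y_h^\mu)-2Q(w,z)
=\frac\alpha4\|u^\mu-u_h^\mu\|_U^2+\frac14\|y^\mu-y_h^\mu\|_{L_2}^2. \tag{3.5}
$$

Therefore

$$
\alpha\|u^\mu-u_h^\mu\|_U^2+\|y^\mu-y_h^\mu\|_{L_2}^2\le2L\delta,
$$

which gives (3.1) with $C=\sqrt{2L(1+1/\alpha)}$. Finally,

$$
y^\mu-y_h^\mu=S_h(u^\mu-u_h^\mu)+(y^\mu-y^h), \tag{3.6}
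$$

so (1.2) gives (3.2) and (3.3) with $C=N$. □

This completes the proof of the main theorem of [7].

*Remark 3.2* The proof allows a control constraint $w\in U_{ad}$, where $U_{ad}$ is closed, convex and contains $\hat u$. One adds the indicator function of $U_{ad}$ to $\Phi$, which preserves convexity, (2.1) and (2.2).

*Example 3.3* Estimate (3.1) cannot in general hold with one constant for all $\mu\in(0,\infty)$. Take $\Omega=(0,1)^2$, $V=H^1(\Omega)$, the $H^1$ inner product for $a$, and $U=\mathbb R$, $y_0=\overline y=0$, $k=1$. Let

$$
g(x):=2+\sum_{n\ge1}2^{-n}\cos(n\pi x_1),\qquad Bw:=w\,a(g,\cdot),
$$

and let $V_h$ be spanned by the functions $\cos(i\pi x_1)\cos(j\pi x_2)$ with $0\le i,j\le1/h$. Such products are orthogonal both in $L_2$ and in $H^1$. Hence $Sw=wg$ and $S_hw=wg_h$, where $g_h$ is the series truncated to $n\le1/h$. We have $g,g_h\ge1$ and $\|g_h\|_{L_2}<\|g\|_{L_2}$. Assumptions 1.1 and 1.2 hold, with $\hat u=-1$ and $\tau=1$. The additional regularity assumption of [7] holds as well, since this is a two dimensional Neumann problem with smooth data [7, Remark 1.2].

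Up to a constant, $\Phi(w,Sw)=\frac12(\alpha+\|g\|_{L_2}^2)w^2-\mu\ln(-w)$ for $w<0$, and likewise for $S_h$. So

$$
u^\mu=-\sqrt{\frac{\mu}{\alpha+\|g\|_{L_2}^2}},\qquad
u_h^\mu=-\sqrt{\frac{\mu}{\alpha+\|g_h\|_{L_2}^2}} .
$$

For each fixed $h$, the left side of (3.1) is a positive multiple of $\mu^{1/2}$, whereas $\sqrt\delta$ is a multiple of $\mu^{1/4}$.

### 3.2 Quadrature of the barrier term

Consider rules

$$
I_h[f]=\sum_i\omega_i^hf(x_i^h),\qquad x_i^h\in\overline\Omega,\quad \omega_i^h>0,\quad \sum_i\omega_i^h\le C_I, \tag{3.7}
$$

with finitely many nodes and with $C_I$ independent of $h$. Put $b_h(z):=I_h[l_\mu(\overline y-z)]$ and $\Phi_h:=Q+b_h$. Below, $C$ denotes constants independent of $\mu\le\mu_0$ and $h\le h_0$.

The upper bound (2.2) holds for $\Phi_h$, with $C_I$ in place of $|\Omega|$ in the last term. From $l_\mu(s)\ge-\mu s$ and (1.2) we obtain

$$
\Phi_h(w,S_hw)\ge\frac\alpha2\|w\|_U^2-\mu_0C_I\big(\|\overline y\|_\infty+N\|w\|_U\big)\ge\frac\alpha4\|w\|_U^2-C .
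$$

As in Sect. 2, it follows that $w\mapsto\Phi_h(w,S_hw)$ has a unique minimizer, that this minimizer is uniformly bounded, and that Lemma 2.1 applies to $\Psi=\Phi_h$, $T=S_h$ with $K/r\le C$.

In this subsection $u_h^\mu$ denotes this minimizer, and $y_h^\mu$, $\tilde y$, $\delta$ are formed with it. The functional is convex and differentiable on the open set where it is finite. Thus $u_h^\mu$ is also its unique stationary point, which is how the scheme is defined in [7].

Since $b$ and $b_h$ differ, the barrier terms no longer drop out by convexity. A scalar inequality takes over this role. A related comparison of logarithmic barrier values along a segment appears in [5, Lemma 5.3].

**Lemma 3.4** *If $s>0$, $s'\ge0$ and $t=\frac12(s+s'+\mu)$, then $l_\mu(t)\le l_\mu(s)+\mu$.*

*Proof* For $t\ge s$ use monotonicity. If $t<s$, then $s>\mu$, and hence $t>\mu$. Also $s-t\le t$. By convexity,

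$$
l_\mu(t)-l_\mu(s)\le l_\mu'(t)(t-s)=(\mu/t)^k(s-t)\le(\mu/t)\,t=\mu. \qquad\square
$$

**Theorem 3.5** *Suppose that Assumptions 1.1 and 1.2 and (3.7) hold, and let $\mu_0>0$. There is a constant $C$ such that, whenever $0<\mu\le\mu_0$, $h\le h_0$ and $y_h^\mu\le\overline y$ on $\overline\Omega$,*

$$
\|u^\mu-u_h^\mu\|_U+\|y^\mu-y_h^\mu\|_{L_2}\le C\sqrt{\delta+\mu}, \tag{3.8}
$$

*and (3.2), (3.3) hold.*

Feasibility of $y_h^\mu$ is also a hypothesis of [7, Theorem 3.6].

*Proof* Let $(w,z)$ again be the midpoint of the two solutions, and put $z':=z-\mu/2$, so that

$$
\overline y-z'=\tfrac12\big((\overline y-y^\mu)+(\overline y-y_h^\mu)+\mu\big).
$$

As $b(y^\mu)$ is finite, $\overline y-y^\mu$ is positive almost everywhere, and by continuity it is nonnegative on $\overline\Omega$. As $b_h(y_h^\mu)$ is finite, $\overline y-y_h^\mu$ is positive at the nodes, and by hypothesis it is nonnegative on $\overline\Omega$. Lemma 3.4 therefore gives

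$$
b(z')\le b(y^\mu)+|\Omega|\mu,\qquad b_h(z')\le b_h(y_h^\mu)+C_I\mu .
$$

The controls are uniformly bounded, hence so is $\|z\|_\infty$, and

$$
Q(w,z')-Q(w,z)=-\frac\mu2\int_\Omega(z-y_0)\,dx+\frac{\mu^2}8|\Omega|\le C\mu .
$$

Apply Lemma 2.1 at $(w,z')$ to $(\Phi,S)$ and to $(\Phi_h,S_h)$. Inserting these bounds and cancelling $b(y^\mu)$ and $b_h(y_h^\mu)$, respectively, we find

$$
Q(u^\mu,y^\mu)\le Q(w,z)+C\big(\|Sw-z\|_\infty+\mu\big), \tag{3.9}
$$

$$
Q(u_h^\mu,y_h^\mu)\le Q(w,z)+C\big(\|S_hw-z\|_\infty+\mu\big).
$$

Adding and using (3.4) and (3.5) yields (3.8). The other two estimates follow from (3.6) and (1.2). □

## 4 A-priori estimates and parameter adjustment

Let $u$ be the solution of (1.1). It exists and is unique because the feasible set is nonempty, closed and convex and the objective is continuous and strongly convex. The overall estimate of [7, Sect. 5] requires Schiela's bound $\|u-u^\mu\|_U\le C\sqrt\mu$ from [10]. The shifted midpoint gives this bound too.

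**Corollary 4.1** *Suppose that Assumption 1.1 holds and that $\|Sw-S_hw\|_\infty\le c\,h^{2\gamma}\|w\|_U$ for all $w\in U$ and all $h$, with constants $c,\gamma>0$. Let $u_h^\mu$ be as in Theorem 3.1, or as in Theorem 3.5 under its hypotheses. Then, for $0<\mu\le\mu_0$ and $h\le h_0$,*

$$
\|u-u_h^\mu\|_U\le C\big(\sqrt\mu+h^\gamma\big).
$$

*Proof* The controls are uniformly bounded, so $\delta\le Ch^{2\gamma}$. By Theorems 3.1 and 3.5 it remains to estimate $u-u^\mu$.

Let $(w,z)$ be the midpoint of $(u^\mu,y^\mu)$ and $(u,Su)$. Then $z=Sw\le\overline y$, so $Q(u,Su)\le Q(w,z)$. The derivation of (3.9) used only that the second state is feasible and uniformly bounded. It thus applies with $Su$ in place of $y_h^\mu$, and gives $Q(u^\mu,y^\mu)\le Q(w,z)+C\mu$. Adding the two inequalities and using the parallelogram law, we obtain $\alpha\|u-u^\mu\|_U^2\le C\mu$. □

The two terms balance for $\mu\sim h^{2\gamma}$, which is the rule proposed in [7]. For example, for linear elements on quasi-uniform meshes, an $H^2$-regular state equation and bounded $B:U\to L_2(\Omega)$, the standard maximum norm estimate recalled in [7, (4.1)] gives $\gamma=1-d/4$.

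The further rates in [7, Corollaries 4.3–4.5] come from inserting other finite element estimates into (3.1) and (3.2). They assume additional uniform regularity of $Bu^\mu$ and $Bu_h^\mu$. Our argument does not supply that regularity, which, where it is proved in [7], comes from the adjoint equation or from the form of $B$.
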